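# The Exact Price of Over-Ranking in Low-Rank Adaptation: Matching Bounds and a Closed-Form Risk Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the rank $r$ of a low-rank adapter exceeds the rank $r^*$ of its target, empirical risk minimization spends the surplus on noise. The resulting excess risk has been known only up to constants. We determine it exactly for Gaussian trace regression with a well-separated target, at every proportional sample size $n$ above the interpolation threshold $2rd$. The cost of the surplus depends on one number, $\gamma=2(r-r^*)d/(n-2r^*d)$. The risk curve is explicit and has three phases, separated by $\gamma=0.0838\ldots$ and $\gamma=1/2$. For small $\gamma$, a surplus parameter costs twice as much as a necessary one. As $\gamma\to1$, the excess risk grows like $1/(1-\gamma)$, while the training error is exponentially small in $1/(1-\gamma)$. The proof establishes matching bounds on the global minimum of the non-convex objective, reduces every surplus rank to a single scalar variational problem, and solves that problem.

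**Keywords:** Low-rank adaptation, Rank selection, Exact asymptotics, Non-convex least squares, Replica symmetry breaking

## 1 Introduction

Low-Rank Adaptation (LoRA; Hu et al., 2022) fine-tunes a frozen $d\times d$ weight matrix by adding a trainable matrix of rank at most $r$. The rank $r^*$ that a task requires is unknown, so $r$ is often set too high. How much does the surplus cost?

Arunan (2026) studies this question in Gaussian trace regression. That paper concludes that the empirical risk minimizer (ERM) has excess risk of order $rd/n$, and that over-ranking multiplies the risk by $r/r^*$. Its variance calculation concerns a surrogate, the truncated SVD of $n^{-1}\sum_i y_iX_i$, and holds up to unspecified constants. A comparison between rank 8 and rank 16 needs the constants, and needs them for the ERM itself.

The obstacle is that the surplus directions have no signal to follow. They minimize a random non-convex quartic, and when $n$ is proportional to $d$ this is a spin-glass problem. Gordon's inequality, which gives the exact risk of convex estimators, turns out not to be tight here at any proportional sample size above the interpolation threshold.

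### 1.1 Contributions

**Theorems 1 and 2 (Upper and lower bounds).** We find the limiting training error of a rank-$k$ adapter of prescribed norm fitted to pure noise. It is the value of a scalar variational problem in which $k$ enters only through $2kd/n$.

**Theorem 3 (Rank selection).** With $\gamma_0=2r^*d/n$ and $\gamma$ as in the abstract, the excess risk of the ERM converges to
$$\sigma^2\,\frac{\gamma_0+\mathsf R(\gamma)}{1-\gamma_0}$$
for one function $\mathsf R$, the same for all $r$ and $r^*$.

**Theorem 4 (Closed form).** We compute $\mathsf R$ on all of $(0,1)$. For instance, when $\gamma\ge1/2$,
$$\mathsf R(\gamma)=\frac{\gamma(1+\cosh\theta)\,e^{-\gamma\theta}}{1-\gamma-\gamma e^{-\theta}},\qquad\text{where }\theta>0\text{ solves }e^{\gamma\theta}=1+\gamma\sinh\theta .$$

### 1.2 Practical implications

In this model, counting parameters understates the cost of rank. When $n/d$ is large, the inflation factor is $(2r-r^*)/r^*$ rather than $r/r^*$. At moderate sample sizes it is larger: with $n=48d$, moving from $r=r^*=8$ to $r=16$ multiplies the excess risk by seven. Training error is also a poor guide. At $\gamma=0.9$ the surplus directions remove more than $99.99\%$ of the remaining noise, whereas a linear model of the same dimension removes $90\%$.

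### 1.3 Techniques and novelty

The two bounds adapt established spin-glass methods: the cavity scheme of Aizenman, Sims and Starr (2003), and the contact-point argument of Mourrat (2021). On their own, these methods lead to a non-convex optimization over pairs of matrix-valued paths.

The new work is to solve that problem. An entropy inequality (Lemma 2) shows that matrix paths never beat scalar ones. The scalar problem becomes concave after passing to reciprocals (Proposition 1). A rule of signs (Lemma 6) then leaves three possible shapes for the optimizer, and each can be computed.

### 1.4 Paper organization

Section 2 gives the setup, Section 3 the theorems, and Section 4 numerical values. Sections 5–7 prove Theorems 1–3. Sections 8 and 9 cover related work and limitations. The appendix solves the variational problem and proves Theorem 4.

## 2 Preliminaries and Setup

### 2.1 Notation

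We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the positive semidefinite (PSD) order. The Stiefel manifold $\mathrm{St}(k,d)$ of $d\times k$ matrices with orthonormal columns carries its uniform probability measure. Constants $C,c$ never depend on $d$. "With high probability" means with probability tending to one.

### 2.2 Statistical setup

We observe $y_i=\langle X_i,\Delta^*\rangle+\xi_i$ for $1\le i\le n$. The matrices $X_i\in\mathbb R^{d\times d}$ have independent standard Gaussian entries, the $\xi_i\sim N(0,\sigma^2)$ are independent, and $\Delta^*$ has rank $r^*$. The known contribution of the frozen weights has been subtracted from $y_i$. The empirical risk is
$$\widehat{\mathcal L}(\Delta)=\frac1n\sum_{i}\bigl(y_i-\langle X_i,\Delta\rangle\bigr)^2,$$
and the excess risk of $\Delta$ is $\|\Delta-\Delta^*\|^2$. The ERM minimizes $\widehat{\mathcal L}$ over matrices of rank at most $r$.

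Put $\mathcal X(H)=(\langle X_i,H\rangle)_{i\le n}$. For fixed $j$, Chevet's inequality and Gaussian concentration give
$$\sup_{\operatorname{rank}H\le j,\ \|H\|=1}\|\mathcal X(H)\|^2\le C(n+d),\tag{1}$$
both in expectation and with high probability.

### 2.3 Assumptions

**Assumption 1 (Proportional regime).** The ranks $r\ge r^*\ge0$ are fixed, $d\to\infty$, and $n/d\to\alpha\in(2r,\infty)$.

**Assumption 2 (Well-separated target).** Either $\Delta^*=0$, or its smallest nonzero singular value divided by $\sigma$ tends to infinity, at any rate.

### 2.4 The variational problem

Fix $\gamma\in(0,1)$. Let $\mathcal C$ be the set of continuous, concave, nonincreasing functions $\chi:[0,1]\to(0,\infty)$. Define
$$K_\chi(u)=1+2u\chi(u)+2\int_u^1\chi,\qquad \mathcal I(\chi)=\int_0^1\Bigl(\frac{2u}{K_\chi(u)}-\frac{\gamma}{\chi(u)}\Bigr)du,$$
$$\mathcal P(\rho,\chi)=\frac1{K_\chi(0)}+\rho\,\mathcal I(\chi),\qquad e(\rho)=\sup_{\chi\in\mathcal C}\mathcal P(\rho,\chi)\quad(\rho\ge0).$$

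**Proposition 1.** The problem
$$\mathsf E(\gamma)=\max\{1/K_\chi(0):\chi\in\mathcal C,\ \mathcal I(\chi)\ge0\}$$
is a concave program in $1/\chi$ and has a unique solution $\chi_*$. The convex function $e$ has minimum $\mathsf E(\gamma)$, attained at a unique point $\mathsf R(\gamma)>0$.

The proof is in Appendix A.1. We set $\mathsf E(0)=1$ and $\mathsf R(0)=0$.

## 3 Main Results

Theorems 1 and 2 concern the *pure-noise problem*: $\Delta^*=0$, $\sigma=1$, the rank $k\ge1$ is fixed, and $2kd/n\to\gamma\in(0,1)$. For a nonnegative diagonal $k\times k$ matrix $T$, let
$$m_n(T)=\min_{U,V\in\mathrm{St}(k,d)}\widehat{\mathcal L}(UTV^\top).$$

### 3.1 Upper bound

**Theorem 1.** If $\rho>0$ and $T=\sqrt{\rho/k}\,I$, then $\limsup\mathbb E\,m_n(T)\le e(\rho)$.

### 3.2 Lower bound

**Theorem 2.** For every $T$ with $\|T\|^2=\rho>0$, we have $\liminf\mathbb E\,m_n(T)\ge e(\rho)$.

### 3.3 Rank selection

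**Theorem 3.** Under Assumptions 1 and 2, put
$$\gamma_0=\frac{2r^*}{\alpha},\qquad\gamma=\frac{2(r-r^*)}{\alpha-2r^*}.$$
Let $\hat\Delta_r$ be the ERM, or any matrix of rank at most $r$ whose empirical risk is within $o(\sigma^2)$ of the minimum. Then, in probability,
$$\frac{\|\hat\Delta_r-\Delta^*\|^2}{\sigma^2}\to\frac{\gamma_0+\mathsf R(\gamma)}{1-\gamma_0},\qquad \frac{\widehat{\mathcal L}(\hat\Delta_r)}{\sigma^2}\to(1-\gamma_0)\,\mathsf E(\gamma).$$

To state the closed form, define
$$Q(z)=\frac{z^2}{2\gamma}\exp\int_0^z\frac{6s(1-s)}{2\gamma-3s^2+s^3}\,ds,\qquad p_\gamma(z)=2\gamma^2-9\gamma z^2+8\gamma z^3-z^6 .$$
Let $z_\gamma$ be the first positive root of $p_\gamma$. Let $z_c=0.1463\ldots$ be the root in $(0,1)$ of $1-6z-6z^2+2z^3$, and put $\gamma_c=z_c(1+z_c)/2=0.0838\ldots$

**Theorem 4.**

**(I)** If $0<\gamma\le\gamma_c$, put $z=(\sqrt{1+8\gamma}-1)/2$. Then
$$\mathsf R=Q(z),\qquad \mathsf E=\frac{(1-z)^3}{z}\,Q(z).$$

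**(II)** Let $\gamma_c<\gamma<1/2$. For $a,z_1\in(0,1)$ and $y>1$, put
$$w=1+\tfrac12z_1(y-1)(1+a),\qquad z=\frac{ayz_1}{w},\qquad v=1-\frac1y .$$
Exactly one triple $(a,z_1,y)$ satisfies the inequalities $z\le z_\gamma$ and $z^3+\frac{3z^2(1-a)}{2av}<\gamma$ together with the equations
$$\begin{aligned}
\gamma(y-1)+z^2&=\frac{z^2w(1+a)}{2a^2},\\
\gamma(\log y-v)-\tfrac12(\gamma-z^2)v^2&=\log w-1+\frac1w,\\
z_1\bigl(y+\tfrac12z(1+a)\bigr)&=\gamma(y+1).
\end{aligned}\tag{2}$$
For this triple, $\mathsf R=Q(z)/a^2$ and $\mathsf E=2\mathsf R\,(z_1-\gamma)(1-z_1)^2/z_1^2$.

**(III)** If $1/2\le\gamma<1$, let $\theta$ be the unique positive root of $e^{\gamma\theta}=1+\gamma\sinh\theta$. Then
$$\mathsf R=\frac{\gamma(1+\cosh\theta)\,e^{-\gamma\theta}}{1-\gamma-\gamma e^{-\theta}},\qquad \mathsf E=(1-\gamma-\gamma e^{-\theta})\,e^{-\gamma\theta}.$$

In spin-glass terms, the optimizer has full replica symmetry breaking in phase I, one step of breaking in phase III, and a combination of the two in phase II. Expanding (I) and (III) gives the behavior at the two ends.

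**Corollary 1.** As $\gamma\to0$, $\mathsf R(\gamma)=2\gamma+O(\gamma^2)$. Hence, for $r^*\ge1$, the ratio of the limiting excess risks at ranks $r$ and $r^*$ tends to $(2r-r^*)/r^*$ as $\alpha\to\infty$. As $\gamma\to1$,
$$\mathsf R(\gamma)\sim\frac1{1-\gamma},\qquad\mathsf E(\gamma)\sim(1-\gamma)\Bigl(\frac\gamma2\Bigr)^{\gamma/(1-\gamma)}.$$

## 4 Worked Example: The Risk Curve

### 4.1 Numerical values

The table evaluates Theorem 4. It compares the ERM with a linear model that has the same number of parameters, and with the risk one would obtain if Gordon's inequality were tight.

| $\gamma$ | $\mathsf R(\gamma)$ | Linear, $\frac{\gamma}{1-\gamma}$ | Gordon, $\frac{2\gamma}{1-2\gamma}$ | $\mathsf E(\gamma)$ | Linear, $1-\gamma$ |
|---|---|---|---|---|---|
| 0.05 | 0.110 | 0.053 | 0.111 | 0.90 | 0.95 |
| 0.25 | 0.75 | 0.33 | 1 | 0.52 | 0.75 |
| 0.50 | 2 | 1 | $\infty$ | $3-2\sqrt2$ | 0.50 |
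| 0.75 | 4.27 | 3 | none | 0.015 | 0.25 |
| 0.90 | 10.0 | 9 | none | $7.6\times10^{-5}$ | 0.10 |

The middle row is exact, since $e^{\theta/2}=1+\sqrt2$ when $\gamma=1/2$. For $r^*=8$ and $\alpha=48$, Theorem 3 therefore gives excess risk $\sigma^2/2$ at rank 8 and $7\sigma^2/2$ at rank 16.

### 4.2 Sanity checks

At $r=r^*$, Theorem 3 is the least-squares formula on the tangent space at $\Delta^*$. Restricting $\mathcal P$ to constant functions gives $(\sqrt{1+\rho}-\sqrt{2\gamma\rho})_+^2$. This is Gordon's lower bound for a set of squared Gaussian width $4kd$. By Lemma 7, $\chi_*$ is never constant.

## 5 Proof of Theorem 1: Upper Bound

We work at inverse temperature $\beta$ and let $\beta\to\infty$ at the end. Steps 1, 3, 4 and 5 apply to every $T$ with $\|T\|^2=\rho$, and Section 6 reuses them. Constants may depend on $k,\rho,\gamma,\beta$ unless stated otherwise.

### 5.1 Step 1: The entropy of a path

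A *path* is a nondecreasing map $P$ from $[0,1]$ to the PSD matrices with $P(1)\prec I$. Put $\Lambda(s)=I-sP(s)-\int_s^1P$. For a smooth path with $P(0)=0$, define
$$S(P)=\int_0^1\operatorname{tr}(\Lambda^{-1}dP)+\log\det\Lambda(1),\qquad B(s)=\int_0^s\Lambda^{-1}dP\,\Lambda^{-1}.$$

Consider a variation $\nu$ of $P$, and let $N(s)=\int_s^1\nu$. Then $\delta\Lambda=-(s\nu+N)$ and $d(\Lambda^{-1})=s\,dB$. These give
$$\delta(dB)=d(\Lambda^{-1}\nu\Lambda^{-1})+\Lambda^{-1}N\,dB+dB\,N\Lambda^{-1}.$$
Integrating by parts,
$$\begin{aligned}
\delta S&=\int\operatorname{tr}(N\,dB)=\int_0^1\operatorname{tr}(B\nu)\,ds,\\
\delta^2S&=\int_0^1\operatorname{tr}\bigl[(\Lambda^{-1}\nu)^2\bigr]ds+2\int\operatorname{tr}(N\Lambda^{-1}N\,dB)\ \ge\ \int_0^1\operatorname{tr}\bigl[(\Lambda^{-1}\nu)^2\bigr]ds .
\end{aligned}\tag{3}$$
In particular, $S$ is Lipschitz in $L^1$ on $\{P(1)\preceq\vartheta I\}$ for each $\vartheta<1$. It therefore extends to all paths.

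Fix an integer $L\ge2$ and put $\zeta_l=l/L$. A *step path* takes a constant value $P_l$ on $[\zeta_l,\zeta_{l+1})$ for $0\le l<L$. It satisfies $\Lambda_{L-1}=I-P_{L-1}$ and $\Lambda_{l-1}-\Lambda_l=\zeta_l(P_l-P_{l-1})$. Smoothing the jumps gives
$$S(P)=\operatorname{tr}(P_0\Lambda_0^{-1})+\sum_{l=1}^{L-1}\frac1{\zeta_l}\log\frac{\det\Lambda_{l-1}}{\det\Lambda_l}+\log\det\Lambda_{L-1}.\tag{4}$$
The formula for $\delta S$ and the lower bound on $\delta^2S$ pass to this limit.

For a scalar path $q$, put $\hat\chi(u)=\int_0^1(1-\max\{u,q(s)\})\,ds$. Then $\Lambda(s)=\hat\chi(q(s))$, and
$$S(q)=\int_0^1\Bigl(\frac1{\hat\chi(u)}-\frac1{1-u}\Bigr)du,\qquad B(s)=\int_0^{q(s)}\frac{du}{\hat\chi(u)^2}.\tag{5}$$

Let $\mathcal Q_L$ denote the step paths with $P_0=0$. Write
$$C_l(P)=\Lambda_l+\zeta_lP_l=I-\frac1L\sum_{j=l}^{L-1}P_j .$$

**Lemma 1 (Duality).** Let $D_1,\dots,D_{L-1}\succ0$. For $b_0\succ0$, put $b_l=b_{l-1}+\zeta_lD_l$ and
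$$\mathcal G(b_0)=\operatorname{tr}b_{L-1}-k-\log\det b_{L-1}+\sum_{l=1}^{L-1}\frac1{\zeta_l}\log\frac{\det b_l}{\det b_{l-1}} .$$
Then
$$\min_{b_0\succ0}\mathcal G(b_0)=\min_{P\in\mathcal Q_L}\Bigl\{S(P)+\sum_l\operatorname{tr}(C_l(P)D_l)\Bigr\}.$$
Every minimizing $P$ satisfies $\Lambda_l^{-1}-\Lambda_{l-1}^{-1}=\zeta_lD_l$.

*Proof.* Let $\phi_l=\operatorname{tr}(\Lambda_lb_l)-k-\log\det(\Lambda_lb_l)$. This is nonnegative and vanishes only when $b_l=\Lambda_l^{-1}$. Summation by parts gives
$$S(P)+\sum_l\operatorname{tr}(C_lD_l)-\mathcal G(b_0)=\sum_{l=1}^{L-1}\Bigl(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Bigr)\phi_l-\frac{\phi_0}{\zeta_1}.$$
Choosing $b_0=\Lambda_0^{-1}$ shows that every $P$ has value at least $\inf\mathcal G$.

The function $\mathcal G$ diverges as $b_0$ becomes singular or unbounded, so it has a minimizer. At that point define $P_l=\sum_{j\le l}\zeta_j^{-1}(b_{j-1}^{-1}-b_j^{-1})$. Stationarity reads $I-P_{L-1}=b_{L-1}^{-1}$. Thus $P\in\mathcal Q_L$, all $\phi_l$ vanish, and the two minima agree. Finally, for any minimizing $P$, the choice $b_0=\Lambda_0^{-1}$ must make all $\phi_l$ vanish. ∎

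### 5.2 Step 2: Scalar paths suffice

The next inequality is the reason why all surplus ranks obey the same law.

**Lemma 2.** Let $P,P'\in\mathcal Q_L$ be $k\times k$ paths, and put $q=(\operatorname{tr}(PP')/k)^{1/2}$. Then
$$S(P)+S(P')\ge2kS(q).$$

*Proof.* The function $q$ is a scalar path in $\mathcal Q_L$. Let $\omega_l$ be the average of its function $\hat\chi^{-2}$ over $[0,q_l]$, read as $\hat\chi(0)^{-2}$ when $q_l=0$. Then $\omega_l$ is nondecreasing and $0<\omega_l\le\hat\chi(q_l)^{-2}$. Put
$$F(P)=S(P)-\frac1{2L}\sum_l\omega_l\operatorname{tr}P_l^2 .$$
Since $\operatorname{tr}P^2+\operatorname{tr}P'^2\ge2kq^2$, it suffices to show that $qI$ minimizes $F$ on $\mathcal Q_L$.

Call $P$ *stable* if $\Lambda_l\preceq\omega_l^{-1/2}I$ for all $l\ge1$. The stable paths form a convex set containing $qI$, and $F$ is convex on this set by (3). By (5), the gradient of $F$ vanishes at $qI$. So $qI$ minimizes $F$ among stable paths.

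For $\varepsilon>0$, let $P$ minimize $F(P)-\frac\varepsilon L\sum_ll\operatorname{tr}P_l$ on $\mathcal Q_L$. A minimizer exists: $\Lambda_0\succeq I/L$ and $\Lambda_l\preceq I$, so (4) diverges as $\Lambda_{L-1}$ becomes singular. We show that $P$ is stable. Letting $\varepsilon\to0$ then completes the proof.

The quadratic term of $F$ is concave and so lies below its tangent at $P$. Hence $P$ also solves the problem of Lemma 1 with
$$D_l=\omega_lP_l-\omega_{l-1}P_{l-1}+\varepsilon I\ \succ\ \omega_l(P_l-P_{l-1}).$$
It follows that $\Lambda_l^{-1}-\Lambda_{l-1}^{-1}\succ\omega_l(\Lambda_{l-1}-\Lambda_l)$.

Let $v$ be a unit eigenvector of $\Lambda_l$ with eigenvalue $x$, and put $y=v^\top\Lambda_{l-1}v\ge x$. Since $v^\top\Lambda_{l-1}^{-1}v\ge1/y$, we obtain $1/x-1/y>\omega_l(y-x)$. This forces $y>x$ and $\omega_l<1/(xy)<1/x^2$. ∎

### 5.3 Step 3: Concentration of overlaps

Let $(v_\tau)_{\tau\in\mathbb N^{L-1}}$ be a Ruelle probability cascade with parameters $\zeta_1,\dots,\zeta_{L-1}$. Write $\tau|l$ for the first $l$ coordinates of $\tau$, and $\tau\wedge\tau'$ for the length of the common initial segment. Attach independent standard Gaussian $d\times k$ matrices $Z^u_{\tau|l},Z^v_{\tau|l}$ to the vertices of the tree.

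For a family $A=(A_l^u,A_l^v)_{1\le l<L}$ of $k\times k$ matrices, define
$$\mathcal Z=\sum_\tau v_\tau\iint\exp\Bigl\{-\frac{\beta n}2\widehat{\mathcal L}(UTV^\top)+\sqrt d\sum_l\bigl(\langle Z^u_{\tau|l}A^u_l,U\rangle+\langle Z^v_{\tau|l}A^v_l,V\rangle\bigr)\Bigr\}dU\,dV,$$
and let $\Phi_{n,d}(A)=\mathbb E\log\mathcal Z$. Brackets $\langle\cdot\rangle$ with one argument denote the Gibbs average over independent replicas of $(\tau,U,V)$. We state formulas for $U$ and omit the superscript $u$. Sums over the matrices $A_l$ run over both superscripts. Throughout, $n\le Cd$.

Jensen's inequality gives
$$0\le\Phi_{n,d}(A)-\Phi_{n,d}(0)\le\frac d2\sum\|A_l\|^2,\qquad 0\le\Phi_{n,d}(A)-\Phi_{n+1,d}(A)\le\frac{\beta(1+\rho)}2.\tag{6}$$

Let $Y_L$ be the exponent in $\mathcal Z$, viewed as a function of the data, the fields $Z_1,\dots,Z_{L-1}$ along one branch, and $(U,V)$. Put
$$Y_{l-1}=\zeta_l^{-1}\log\mathbb E_l\,e^{\zeta_lY_l}.$$
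Here $\mathbb E_l$ integrates the fields of level $l$, and $\mathbb E_L$ integrates $(U,V)$. We use two standard properties of cascades (Panchenko and Talagrand, 2007; Panchenko, 2013, Chapter 2). They hold for any function of independent vertex marks with $\mathbb Ee^{Y_{L-1}}<\infty$ and $\mathbb EY_{L-1}^2<\infty$.

- **(R1)** Given the data, $\log\mathcal Z-Y_0$ has mean zero and variance bounded in terms of $L$ alone.
- **(R2)** Under $\mathbb E\langle\cdot\rangle$, the level $\tau^1\wedge\tau^2$ is uniform on $\{0,\dots,L-1\}$. Given that it equals $l$, the two replicas share the data and the fields up to level $l$, and are conditionally independent afterwards. In each replica, step $j$ is drawn from its original law tilted by $e^{\zeta_j(Y_j-Y_{j-1})}$.

By Jensen's inequality, deleting one observation changes $Y_0$ by a quantity with bounded second moment. The Efron–Stein inequality and (R1) therefore give $\operatorname{Var}(\log\mathcal Z)\le C(L)\,d$.

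Under the one-replica law, let $\mathcal F_l$ be generated by the data and the fields up to level $l$. Put
$$M_l=\mathbb E[U\mid\mathcal F_l],\qquad M_L=U,\qquad P_l=\mathbb E\,M_l^\top M_l,\qquad O_l=d^{-1/2}Z_l^\top U .$$
The $P_l$ are nondecreasing and $P_L=I$. The symmetry $(U,V,Z)\mapsto(-U,-V,-Z)$ gives $P_0=0$.

The one-replica density is $\exp(Y_L-L^{-1}\sum_{j<L}Y_j)$, and $\nabla_{Z_l}Y_j=\sqrt d\,M_jA_l^\top$ for $j\ge l$. For bounded $f$ with no explicit dependence on $Z_l$, Gaussian integration by parts yields
$$\mathbb E[fO_l]=A_l\,\mathbb E[fW_l^\top U],\qquad W_l=U-\frac1L\sum_{j=l}^{L-1}M_j.\tag{7}$$
In particular, $d^{-1}\nabla_{A_l}\Phi=\mathbb EO_l=A_lC_l(P)$.

**Lemma 3.** Suppose all $A_l$ are invertible, and let $\eta=\sum\mathbb E\|A_l^{-1}O_l-C_l(P)\|$. Then
$$\mathbb E\bigl\langle\|U^{1\top}U^2-P_{\tau^1\wedge\tau^2}\|\bigr\rangle\le C\bigl(L^{-1/2}+\sqrt{L\eta}\bigr),$$
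and likewise for $V$. The constant depends only on $k$.

*Proof.* Applying (7) to $\mathcal F_{l-1}$-measurable $f$ gives
$$\mathbb E[A_l^{-1}O_l\mid\mathcal F_{l-1}]=I-\frac1L\sum_{j=l}^{L-1}\mathbb E[M_j^\top M_j\mid\mathcal F_{l-1}].$$
Subtract the identity for $l+1$, conditioned further on $\mathcal F_{l-1}$. This shows that $\mathbb E[M_l^\top M_l\mid\mathcal F_{l-1}]$ is within $2L\eta$ of $P_l$ in mean. The matrix $\mathbb E[M_{l+1}^\top M_{l+1}\mid\mathcal F_l]-M_l^\top M_l$ is PSD with mean $P_{l+1}-P_l$. Therefore
$$\mathbb E\|M_l^\top M_l-P_l\|\le2\operatorname{tr}(P_{l+1}-P_l)+2L\eta.\tag{8}$$

Now condition on $\tau^1\wedge\tau^2=l\ge1$, and mark the second replica with primes. Under the joint law, integration by parts in $Z_l$ gives (7) with $W_l$ replaced by $W_l+W'$, where
$$W'=\sum_{j>l}\zeta_j(M'_j-M'_{j-1}).$$
Integration by parts in the first replica's $Z_{l+1}$ gives (7) unchanged. For $l=L-1$ we use $W_L^\top U=I=C_L(P)$ instead.

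Pair both identities with the matrix $U'^\top U$ and subtract. Since $W_l-W_{l+1}=-M_l/L$ and $C_l-C_{l+1}=-P_l/L$,
$$\mathbb E\langle U'^\top U,\,W'^\top U\rangle\le 2k/L+2\sqrt k\,\eta .$$
Given the first replica, $(M_j'^\top U)_{j\ge l}$ is a martingale ending at $U'^\top U$. The left side thus equals
$$\sum_{j>l}\zeta_j\,\mathbb E\|(M_j'-M'_{j-1})^\top U\|^2\ \ge\ \zeta_{l+1}\,\mathbb E\|(U'-M_l)^\top U\|^2 .$$
Hence $\mathbb E\|(U'-M_l)^\top U\|^2\le2k/(l+1)+CL\eta$. By Jensen's inequality and symmetry, the same bound holds for $M_l^\top(U-M_l)$.

These two matrices sum to $U'^\top U-M_l^\top M_l$. Combine this with (8) and average over $l$. The level $l=0$ contributes at most $C/L$, and we may assume $L\eta\le1$ because overlaps are bounded. ∎

To control $\eta$, let $E$ be a coordinate direction of $A$ and let $O$ be the corresponding entry of $O_l$. For $s>0$ and $x\in\mathbb R$,
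$$\mathbb E\langle|O-x|\rangle\le\frac1{sd}\Bigl\{C(L)\sqrt d+\max_\pm\bigl[\Phi(A\pm sE)-\Phi(A)\mp sdx\bigr]\Bigr\}.\tag{9}$$
This follows from $sd\langle|O-x|\rangle\le\log2+\max_\pm\log\langle e^{\pm sd(O-x)}\rangle$ and the variance bound.

### 5.4 Step 4: The cost of adding constraints

**Lemma 4.** Let $g(U,V)\in\mathbb R^j$ be a centered Gaussian process, independent of the system, with covariance $I$ at each point. Let $0\preceq\Gamma_0\preceq\dots\preceq\Gamma_{L-1}\preceq I$, and put
$$\delta=\mathbb E\bigl\langle\|\operatorname{Cov}(g(U^1,V^1),g(U^2,V^2))-\Gamma_{\tau^1\wedge\tau^2}\|\bigr\rangle .$$
For $\lambda,\varepsilon>0$ there is a constant $C$, depending only on $(j,\lambda,\varepsilon)$, such that
$$\Bigl|\mathbb E\log\langle e^{-\lambda\|g\|^2/2}\rangle+\frac12S\Bigl(\frac{\lambda\Gamma}{1+\lambda}\Bigr)+\frac j2\log(1+\lambda)\Bigr|\le\varepsilon+C\delta .$$

*Proof.* We compare $g$ with
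$$g'=\Gamma_0^{1/2}z_\emptyset+\sum_{l=1}^{L-1}(\Gamma_l-\Gamma_{l-1})^{1/2}z_{\tau|l}+(I-\Gamma_{L-1})^{1/2}z .$$
All the $z$'s are new standard Gaussian vectors, and the last one is integrated inside the Gibbs average.

Put $\ell=\lambda\|\cdot\|^2/2$ and $\ell_M=M\tanh(\ell/M)$. Both $\ell_M$ and $\ell-\ell_M$ increase with $\ell$. Jensen's inequality and Chebyshev's association inequality give
$$0\le\log\langle e^{-\ell_M}\rangle-\log\langle e^{-\ell}\rangle\le\langle\ell-\ell_M\rangle .$$
For large $M$, the right side has mean at most $\varepsilon/2$ for both processes.

Interpolate along $\sqrt t\,g+\sqrt{1-t}\,g'$ and integrate by parts. The one-replica terms cancel because the variances agree. The two-replica term is at most $C\delta$, because $e^{-\ell_M}$ is bounded below and has bounded gradient.

It remains to compute the value for $g'$. The recursion in (R1) is additive over independent marks, so it can be run on $-\ell(g')$ alone. Put $b_L=\lambda^{-1}I$, $\Gamma_L=I$ and $b_{l-1}=b_l+\zeta_l(\Gamma_l-\Gamma_{l-1})$. Successive Gaussian integrals give
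$$-\frac12\operatorname{tr}(\Gamma_0b_0^{-1})-\sum_{l=1}^L\frac1{2\zeta_l}\log\frac{\det b_{l-1}}{\det b_l}.$$
The path $\frac\lambda{1+\lambda}\Gamma$ has $\Lambda_l=\frac\lambda{1+\lambda}b_l$. The claim now follows from (4). ∎

The residual of a new observation is a Gaussian process with covariance $1+\operatorname{tr}(TU^{1\top}U^2TV^{2\top}V^1)$. For a nondecreasing function $p$ with values in $[0,\rho]$, define
$$\mathcal E(p)=S\Bigl(\frac{\beta(1+p)}{1+\beta(1+\rho)}\Bigr)+\log\bigl(1+\beta(1+\rho)\bigr).$$
Lemmas 3 and 4 give, for bounded $j$,
$$\Phi_{n+j,d}(A)-\Phi_{n,d}(A)=-\frac j2\,\mathcal E\bigl(\operatorname{tr}(TP^uTP^v)\bigr)+\mathrm{err}.\tag{10}$$
Here and below, $\mathrm{err}$ denotes a term that tends to zero with $L^{-1/2}+\sqrt{L\eta}$, uniformly in $n,d,A$.

By (3), $\mathcal E$ is Lipschitz in $L^1$. Also by (3),
$$\mathcal E(p)\ge\mathcal E(p')\quad\text{whenever}\quad\int_s^1(p-p')\ge0\ \text{ for all }s.\tag{11}$$

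### 5.5 Step 5: The zero-temperature limit

Define $e_\beta(\rho)=\beta^{-1}\sup_q\{\mathcal E(\rho q^2)-\gamma S(q)\}$, the supremum being over scalar paths.

**Lemma 5.** We have $e_\beta(\rho)\to e(\rho)$ as $\beta\to\infty$. Moreover, for $\beta\ge2$ and a constant $C$ independent of $\beta$,
$$0\le-\frac{2}{\beta n}\Phi_{n,d}(0)-\mathbb E\,m_n(T)\le\frac{C\log\beta}\beta .$$

*Proof.* Put $b=\beta\rho$ and $\chi=b\hat\chi$. As $q$ varies, $\chi$ ranges over the concave nonincreasing functions that equal $b(1-u)$ near $1$. Substitution in (5) gives
$$\frac{\mathcal E(\rho q^2)-\gamma S(q)}\beta=\frac1{K_\chi(0)}+\rho\int_0^1\frac{2u}{K_\chi}\,du-\rho\gamma\int_0^1\Bigl(\frac1\chi-\frac1{b(1-u)}\Bigr)du .$$
Given $\chi\in\mathcal C$, the choice $\min\{\chi,b(1-u)\}$ shows that $e_\beta\ge e$.

Conversely, $\chi+\varepsilon\in\mathcal C$ for each admissible $\chi$, and $K_{\chi+\varepsilon}=K_\chi+2\varepsilon$. Since $\chi\le b(1-u)$, adding $\varepsilon$ to both denominators decreases the last integral. Hence
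$$e_\beta\le e+2\varepsilon(1+\rho)+\gamma\beta^{-1}\log(1+b/\varepsilon).$$

In the second assertion, the left inequality is immediate. For the right one, restrict $\mathcal Z$ to balls of radius $1/\beta$ around a minimizer. These have measure at least $(c/\beta)^{2kd}$. By (1), the loss on them exceeds its minimum by at most $C/\beta$ in expectation. ∎

### 5.6 Step 6: Adding a dimension, and conclusion

Let $T=\sqrt{\rho/k}\,I$. Draw each $A_l$ as $\epsilon(I+E_l)$, where the entries of the $E_l$ are independent and uniform on $[-\frac1{2k},\frac1{2k}]$. Take $\epsilon$ small enough that $\sum\|A_l\|^2\le1$.

Since $|\nabla\Phi|\le Cd$, the second difference $\Phi(A+sE)+\Phi(A-sE)-2\Phi(A)$ has average $O(s^2d)$ over $A$. Apply (9) with $s=d^{-1/4}$ and $x=[\Phi(A+sE)-\Phi(A-sE)]/(2sd)$. This shows that $\mathbb E_A\eta\to0$ as $d\to\infty$ for fixed $L$ and $\epsilon$.

Let $P^u,P^v$ be the paths of the system with $n$ observations in dimension $d+1$. Fix $\lambda\ge1$ and put $\vartheta=\lambda/(1+\lambda)$. With independent standard Gaussian vectors $g,g'\in\mathbb R^{d+1}$, define
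$$\ell=\tfrac\lambda2\bigl(\|U^\top g\|^2+\|V^\top g'\|^2\bigr).$$
Lemmas 3 and 4 give
$$\mathbb E\log\bigl(\mathcal Z\langle e^{-\ell}\rangle\bigr)=\Phi_{n,d+1}-\tfrac12S(\vartheta P^u)-\tfrac12S(\vartheta P^v)-k\log(1+\lambda)+\mathrm{err}.\tag{12}$$

We now bound the left side from below. By rotation invariance, we may take $g$ and $g'$ parallel to the last coordinate axis. Then $\ell$ depends on $(U,V)$ only through their last rows $a^\top,a'^\top$. Given $a$, the first $d$ rows of $U$ equal $\tilde U(I-aa^\top)^{1/2}$ with $\tilde U$ uniform on $\mathrm{St}(k,d)$, and similarly for $V$.

Let $\mathcal Z(a,a')$ be the partition function on this slice. Compare it, by Jensen's inequality, with the $d$-dimensional system in the variables $(\tilde U,\tilde V)$:
$$\mathbb E\log\mathcal Z(a,a')\ge\Phi_{n,d}-Cd\,\delta,\qquad\delta=\|a\|^2+\|a'\|^2.$$
Three changes in the exponent have to be checked.

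- The new entries of the $X_i$ are independent and centered. They add variance $O(\delta)$ to each residual.
- On the old entries, $T$ changes by $O(\delta)$. By (1), this costs $O(d\delta)$.
- The new rows of the fields are centered. On the old rows, the identity $\mathbb EO_l=A_lC_l$ bounds the loss by $Cd\delta\sum\|A_l\|^2$. It also shows that replacing $\sqrt d$ by $\sqrt{d+1}$ is a gain.

The vectors $\sqrt{d+1}\,a$ and $\sqrt{d+1}\,a'$ converge in law to standard Gaussians. So the integral of $e^{-\ell}$ over $(a,a')$ tends to $(1+\lambda)^{-k}$. Under the law tilted by $e^{-\ell}$, the mean of $d\delta$ is at most $2k$ and tends to $2k/(1+\lambda)$. Jensen's inequality for this tilted law shows that the left side of (12) is at least
$$\Phi_{n,d}-k\log(1+\lambda)-C/\lambda-o(1).$$
Lemma 2, with $q^2=\operatorname{tr}(P^uP^v)/k$, now gives
$$\Phi_{n,d+1}-\Phi_{n,d}\ge kS(\vartheta q)-C/\lambda-o(1)+\mathrm{err}.\tag{13}$$

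Let $n_d$ be a sum of $d$ i.i.d. bounded nonnegative integers with mean $2k/\gamma$. Let $\bar\Phi_d$ be the average of $\Phi_{n_d,d}(A)$ over $n_d$ and $A$. Apply both (10) and (13) to the system $(n_d,d+1)$, so that the same $q$ occurs in each. Since $\mathcal E(\rho q^2)\le\mathcal E(\rho\vartheta^2q^2)+C/\lambda$,
$$\bar\Phi_{d+1}-\bar\Phi_d\ge-\frac k\gamma\,\beta e_\beta(\rho)-C/\lambda-o(1)+\mathbb E\,\mathrm{err}.$$

Sum over $d$, and use (6) to remove $A$ and the randomness of $n_d$. Let $d\to\infty$, $\epsilon\to0$, $L\to\infty$ and $\lambda\to\infty$, in that order. The result is
$$\liminf n^{-1}\Phi_{n,d}(0)\ge-\tfrac\beta2e_\beta(\rho).$$
Lemma 5 completes the proof. ∎

## 6 Proof of Theorem 2: Lower Bound

We choose the fields $A$ so that the overlaps dominate a prescribed scalar path. Each observation then costs at least a prescribed amount.

### 6.1 The system without data

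Let $G$ be a standard Gaussian $d\times k$ matrix. Its polar factor $U$ is uniform and independent of $G^\top G$. Moreover, $\mathbb E(G^\top G)^{1/2}=\sqrt{d/\kappa_d}\,I$ with $\kappa_d\to1$.

For $b\succ0$ and $h\in\mathbb R^{d\times k}$, apply Jensen's inequality over $G^\top G$ to the Gaussian integral
$$\mathbb E\exp\bigl\{\sqrt{\kappa_d}\langle h,G\rangle-\tfrac12\operatorname{tr}((b-I)G^\top G)\bigr\}.$$
This gives
$$\log\int e^{\sqrt d\langle h,U\rangle}dU\le\frac d2(\operatorname{tr}b-k-\log\det b)+\frac{\kappa_d}2\operatorname{tr}(hb^{-1}h^\top).$$

Take $h=\sum_lZ_lA_l$, $D_l=\kappa_dA_l^\top A_l$ and $b=b_{L-1}$. The recursion in (R1) turns the right side into $\frac d2\mathcal G(b_0)$. By Lemma 1, for invertible $A_l$ and every scalar $q'\in\mathcal Q_L$,
$$\Phi_{0,d}(A)\le dkS(q')+\frac{d\kappa_d}2\sum C_l(q')\|A_l\|^2.\tag{14}$$

### 6.2 Adding observations one at a time

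Fix a scalar $q\in\mathcal Q_L$ and a small $\delta>0$. Put $\epsilon=\delta/(4L)$ and
$$\Pi(A)=\sum\Bigl(\tfrac12C_l(q)\|A_l\|^2-\epsilon\log|\det A_l|\Bigr),\qquad\Psi_j=\max_A\{\Phi_{j,d}(A)-d\,\Pi(A)\}.$$

Apply (14) with $q_l'=q_l+\delta$ for $l\ge1$. Since $C_l(q')\le C_l(q)-\delta/L$, for large $d$ we have
$$\Phi_{j,d}(A)-d\,\Pi(A)\le dkS(q')-d\epsilon\sum\bigl(\|A_l\|^2-\log|\det A_l|\bigr).$$
Thus $\Psi_0\le dkS(q')$. By (6), $\Psi_j\ge-O(d)$ for $j\le n$. So the maximizers exist and lie in a compact set of invertible matrices that depends on neither $j$ nor $d$.

Let $A$ attain $\Psi_{j+1}$. By (6), it attains $\Psi_j$ up to an additive constant. Hence, for each coordinate direction $E$ and small $s$,
$$\Phi_{j,d}(A\pm sE)-\Phi_{j,d}(A)\le\pm sd\,\partial_E\Pi(A)+O(s^2d+1).$$
Use (9) with $s=d^{-1/4}$ in the system with $j$ observations. Uniformly in $j$,
$$\mathbb E\bigl\|O_l-C_l(q)A_l+\epsilon A_l^{-\top}\bigr\|\to0 .$$
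It follows that $\eta\to0$. By (7), it also follows that
$$C_l(P)=C_l(q)I-\epsilon(A_l^\top A_l)^{-1}+o(1)\preceq C_l(q)I$$
for large $d$. Equivalently, $\int_s^1(P-qI)\succeq0$ for all $s$, for both $P=P^u$ and $P=P^v$.

The functions $1_{[s,1]}TP^vT$ and $1_{[s,1]}qT^2$ are PSD and nondecreasing. Two summations by parts therefore give
$$\int_s^1\operatorname{tr}(TP^uTP^v)\ge\int_s^1q\operatorname{tr}(T^2P^v)\ge\rho\int_s^1q^2 .$$
By (10) and (11),
$$\Psi_{j+1}-\Psi_j\le\Phi_{j+1,d}(A)-\Phi_{j,d}(A)\le-\tfrac12\mathcal E(\rho q^2)+\mathrm{err}.$$

### 6.3 Assembly of the proof

Sum over $j<n$. Testing $\Psi_n$ at $A_l=\sqrt\epsilon\,I$ and using (6) gives $\Phi_{n,d}(0)\le\Psi_n+CdL\epsilon\log(1/\epsilon)$.

Let $d\to\infty$ and then $\delta\to0$. Finally let $L\to\infty$, with $q$ approximating an arbitrary scalar path. We obtain
$$\limsup n^{-1}\Phi_{n,d}(0)\le-\tfrac12\sup_q\{\mathcal E(\rho q^2)-\gamma S(q)\}=-\tfrac\beta2e_\beta(\rho).$$
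Lemma 5 completes the proof. ∎

## 7 Proof of Theorem 3: Rank Selection

Rescale so that $\sigma=1$. Rotate so that $\Delta^*=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ of size $r^*$, and put $k=r-r^*$. Let $\mathcal T$ be the space of matrices whose lower-right block vanishes. Its dimension is $p=r^*(2d-r^*)$. Let $\mathcal N$ be the set of matrices of rank at most $k$ supported on that block.

**Localization.** Consider the cone
$$\mathcal D=\bigl\{\operatorname{diag}(I,U)\,M\operatorname{diag}(I,V)^\top:\ U,V\in\mathrm{St}(r,d-r^*),\ M\in\mathbb R^{(r+r^*)\times(r+r^*)}\bigr\}.$$
It contains $\mathcal T+\mathcal N$, and it contains $\Delta-\Delta^*$ whenever $\operatorname{rank}\Delta\le r$. Its unit sphere has an $\varepsilon$-net of size $(C/\varepsilon)^{2rd+4r^2}$.

For a fixed unit matrix $H$, we have $\mathbb P(\|\mathcal X(H)\|\le t\sqrt n)\le(\sqrt e\,t)^n$. Since $\alpha>2r$, a union bound with small $\varepsilon$, combined with (1), shows that with high probability
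$$\|\mathcal X(H)\|\ge c\sqrt n\,\|H\|\quad\text{for all }H\in\mathcal D .$$
So every $H\in\mathcal D$ with $\widehat{\mathcal L}(\Delta^*+H)\le2$ has bounded norm.

**Flattening the constraint.** For bounded $H$, the matrix $\Delta^*+H$ has rank at most $r$ exactly when the Schur complement
$$H_{22}-H_{21}(\Sigma+H_{11})^{-1}H_{12}$$
has rank at most $k$. The subtracted term has rank at most $r^*$, and its norm is $o(1)$ by Assumption 2. By (1), it changes the loss by $o(1)$.

The two minima, over the rank constraint and over $\Delta^*+\mathcal T+\mathcal N$, therefore differ by $o(1)$. Moreover, $\hat\Delta_r-\Delta^*=H_{\mathcal T}+N+o(1)$ for a near-minimizer $(H_{\mathcal T},N)\in\mathcal T\times\mathcal N$.

Let $G$ be the $n\times p$ matrix of $\mathcal X$ on $\mathcal T$, and let $\Pi_G$ project onto its range. Put $w(N)=\Pi_G^\perp(\xi-\mathcal X(N))$. Then
$$n\widehat{\mathcal L}(\Delta^*+H_{\mathcal T}+N)=\|w(N)\|^2+\|\Pi_G(\xi-\mathcal X(N))-GH_{\mathcal T}\|^2 .$$
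The second term can be made zero, and $G^\top G\succeq cnI$ with high probability. So $N$ nearly minimizes the first term, and
$$H_{\mathcal T}=G^+(\xi-\mathcal X(N))+o(1).$$

**The surplus part.** Suppose $k\ge1$. Given $G$, the first term is a pure-noise problem with $n-p$ observations in dimension $d-r^*$, and its parameter tends to $\gamma$.

In the pure-noise problem, $\sqrt{m_n(T)}$ is $\sqrt{(1+\rho)/n}$-Lipschitz in the Gaussian data, so it concentrates. By (1), it is also Lipschitz in $T$. A finite net therefore makes Theorem 2 hold in probability, uniformly over bounded $T$. Together with Theorem 1 and Proposition 1, this gives
$$\frac{\|w(N)\|^2}{n-p}\to\mathsf E(\gamma),\qquad\|N\|^2\to\mathsf R(\gamma).$$
Both limits also hold trivially when $k=0$. This proves the assertion about training error.

**The tangent part.** Let $\mathcal S$ be the set of $N\in\mathcal N$, in a fixed large ball, at which $\|w(N)\|^2$ is within $\delta_dn$ of its minimum over that ball. Let $\delta_d\to0$ slowly enough that $\mathcal S$ contains our near-minimizer with high probability. We claim that $\mathcal S$ has covering number $e^{o(d)}$ at every fixed scale, with high probability.

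Let $w'$ be an independent copy of $w$ given $G$. Then $w+\varepsilon w'$ has the law of $\sqrt{1+\varepsilon^2}\,w$. Comparing the expected minima gives
$$0\le\delta_dn-2\varepsilon\,\mathbb E\sup_{N\in\mathcal S}\langle w(N),-w'(N)\rangle+C\varepsilon^2n .$$
With $\varepsilon=\sqrt{\delta_d}$, the expected supremum is $o(n)$. Given $w$, the process $\langle w(N),w'(N)\rangle$ is Gaussian, with squared canonical distance
$$\|w(N)-w(N')\|^2+\|w(N)\otimes N-w(N')\otimes N'\|^2\ge c\,\|w(N)\|^2\,\|N-N'\|^2 .$$
Since $\|w(N)\|^2\ge cn$ with high probability, Sudakov's inequality proves the claim.

Given $G$, the process $G^+(\xi-\mathcal X(N))$ is independent of $\mathcal S$. For fixed $N$, its squared norm has mean $(1+\|N\|^2)\operatorname{tr}(G^\top G)^{-1}$. It deviates from this mean by a fixed amount with probability at most $e^{-cd}$. Also, $\operatorname{tr}(G^\top G)^{-1}\to\gamma_0/(1-\gamma_0)$.

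A union bound over a net of $\mathcal S$, followed by (1), yields
$$\|H_{\mathcal T}\|^2\to(1+\mathsf R(\gamma))\frac{\gamma_0}{1-\gamma_0}.$$
Adding $\|N\|^2\to\mathsf R(\gamma)$ proves the theorem. ∎

## 8 Related Work

### 8.1 Rank selection and low-rank regression

The rate $rd/n$ goes back to Candès and Plan (2011) and Negahban and Wainwright (2011). Law et al. (2021) analyze rank-constrained least squares, and Arunan (2026) interprets the rate as a rank-selection rule for LoRA. McRae and Zhang (2026) give sharp recovery and landscape conditions for the penalized problem. Agterberg and Vidal (2025) obtain precise asymptotics for matrix sensing when $d\ll n\ll d^2$. We know of no earlier explicit formula for the risk of the over-ranked global minimizer with $n$ proportional to $d$.

### 8.2 Exact asymptotics beyond convexity

Gordon's (1988) inequality is tight for convex estimators (Thrampoulidis et al., 2015). For non-convex ERM, Montanari and Saeed (2026) study the regime of topological trivialization. Montanari and Zhou (2026) study replica symmetry breaking and algorithmic thresholds in multi-index models.

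The closest model to ours is least squares for random nonlinear equations on a single sphere. Fyodorov (2019) and Urbani (2023) analyze it by the non-rigorous replica method, which leads to functionals of the same type as $\mathcal P$. Montanari and Subag (2023) determine the value that Hessian descent attains in that model. Their bounds on the global optimum do not match in general.

### 8.3 Spin-glass tools

The entropy $S$ is that of Crisanti and Sommers (1992). Lemma 1 is a matrix form of the duality in Talagrand (2006). Zero-temperature functionals on concave functions appear in Chen and Sen (2017) and Jagannath and Tobasco (2017), and Lemma 6 is in the spirit of the latter's rule of signs. Phases like phase II were predicted for other spherical models by Crisanti and Leuzzi (2004).

Obtaining overlap concentration at a contact point is Mourrat's (2021) idea. The linear test functions of Section 6 correspond to the Hopf formula of Chen, Issa and Mourrat (2025). Lemma 3 uses first-order identities of Ghirlanda–Guerra (1998) type. The entropy bound for near-minimizers in Section 7 adapts an argument of Ding, Eldan and Zhai (2015).

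General variational formulas have recently been proved for non-convex spherical spin glasses (Chen and Mourrat, 2026; Chen, 2026) and for the spherical perceptron (OpenAI, 2026). Those concern Gaussian Hamiltonians, or constraints linear in the configuration, whereas our residuals are bilinear. The existence of a formula of this kind is not our main claim. Our contribution is its reduction to a scalar problem, its solution, and the resulting risk curve.

## 9 Discussion and Open Questions

### 9.1 Scope and limitations

The results concern isotropic Gaussian trace regression, square matrices, squared loss and fixed ranks. They make no quantitative claim about a particular pretrained network. Assumption 2 is used only to flatten the rank constraint in Section 7. The theorems describe global near-minimizers and do not assert that gradient methods find them.

### 9.2 Open questions

1. Is $\gamma_c$ the threshold up to which the minimum can be approached in polynomial time? The differential equation of phase I is equivalent to the one that governs Hessian descent for quadratic equations in Montanari and Subag (2023).
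2. Does the same curve hold for all ranks $r=o(d)$?
3. What replaces it when the singular values of the target are comparable to $\sigma$, or when weight decay is added?

## Appendix A: Solution of the Variational Problem

We write $K$ for $K_\chi$.

### A.1 Proof of Proposition 1

For the moment, enlarge $\mathcal C$ by allowing $\chi(1)=0$, provided $\int1/\chi<\infty$.

*Concavity.* A weighted harmonic mean is concave and increasing in its arguments. So harmonic means of functions in $\mathcal C$ stay in $\mathcal C$, and the domain is convex in $1/\chi$.

Write $K(u)=1+\int\chi\,d\omega_u$, where $\omega_u=2u\delta_u+2\cdot1_{[u,1]}(v)\,dv$. By Cauchy–Schwarz,
$$\frac1{K(u)}=\min_h\Bigl\{\Bigl(1-\int h\,d\omega_u\Bigr)^2+\int\frac{h^2}\chi\,d\omega_u\Bigr\},$$
with minimizer $h=\chi/K(u)$. Thus $1/K(u)$ is a minimum of affine functions of $1/\chi$, and it and $\mathcal I$ are concave. At $u=0$ the minimizer determines $\chi$, so $1/K(0)$ is strictly concave.

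*Existence.* For $\chi=1+m(1-u)$,
$$m\,\mathcal I=\log(1+m/3)-\gamma\log(1+m),$$
which is positive for large $m$. So Slater's condition holds.

Feasibility gives $\int1/\chi\le1/\gamma$, and concavity gives $\chi(0)\le K(0)$. Helly's theorem and Fatou's lemma yield a maximizer $\chi_*$, which is unique by strict concavity.

Convex duality gives $\rho_*\ge0$ such that $\chi_*$ maximizes $\mathcal P(\rho_*,\cdot)$ and $\rho_*\mathcal I(\chi_*)=0$. The supremum of $1/K(0)$ alone is not attained. Hence $\rho_*>0$ and $\mathcal I(\chi_*)=0$.

*First variation.* For $\rho>0$ we have $\delta\mathcal P=\rho\int f'\,\delta\chi$, where
$$\psi(u)=\frac1{\rho K(0)^2}+\int_0^u\frac{2v}{K^2}\,dv,\qquad f(u)=\gamma\int_0^u\frac{dv}{\chi^2}-2u\psi(u).$$
Explicitly,
$$f'=\frac\gamma{\chi^2}-2\psi-\frac{4u^2}{K^2}.$$

Suppose that $\chi_*(1)=0$. Replace $\chi_*$ on $[a,1]$ by a tangent line at $a$, with $a$ close to $1$. Along this change $f'>0$ on $[a,1]$, so $\mathcal P$ increases unless $\chi_*$ is already affine there. In that case $\int1/\chi_*=\infty$, which is excluded. So $\chi_*$ lies in the original set $\mathcal C$.

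*The minimizer of $e$.* For every $\rho$ we have $e(\rho)\ge\mathcal P(\rho,\chi_*)=\mathsf E$, with equality at $\rho_*$. If equality holds at $\rho$, then $\chi_*$ is stationary for $\mathcal P(\rho,\cdot)$ under scaling. This condition reads
$$\rho\int_0^12uK^{-2}\,du=\mathsf E(1-\mathsf E),$$
and it determines $\rho$. ∎

### A.2 The shape of the optimizer

Every $\chi\in\mathcal C$ can be written as
$$\chi(u)=\chi(1)+\int_{[0,1)}(1-\max\{u,s\})\,dm(s),$$
where $m(u)=-\chi'(u+)$ is the distribution function of a positive measure $dm$. Put $g(s)=\int_s^1f$. Varying $\chi(1)$ and $dm$ shows that a maximizer of $\mathcal P(\rho,\cdot)$ satisfies
$$f(1)=0,\qquad g\le0,\qquad g=0\ \text{on }\operatorname{supp}dm.\tag{15}$$

Conversely, (15) makes the first variation nonpositive toward every element of $\mathcal C$. Concavity along harmonic interpolations then makes $\chi$ a global maximizer. Thus $(\rho,\chi)=(\mathsf R,\chi_*)$ if and only if (15) holds and $\mathcal I(\chi)=0$.

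Since $K'=2u\chi'$, almost everywhere
$$f''=\frac{2\gamma m}{\chi^3}-\frac{12u}{K^2}-\frac{16mu^3}{K^3}.$$
Where $m>0$ and $u>0$, this equals $2m\chi^{-3}(\gamma-\Theta)$, with
$$z=\frac{2u\chi}K\in(0,1),\qquad\mu=\frac{mu}\chi,\qquad\Theta=z^3+\frac{3z^2}{2\mu}.$$

**Lemma 6 (Rule of signs).** On an interval where $m$ is a positive constant, the successive signs of $f''$ form a subsequence of $(+,-,+)$. After a change from $-$ to $+$ in such an interval, $f''$ stays positive up to $u=1$, however $m$ increases later.

*Proof.* Let a dot denote $d/d\log u$, and put $\nu=\mu z$. With $m$ constant, $\dot\mu=\mu(1+\mu)$ and $\dot\nu=\nu(2+\nu)$. Hence
$$\dot\Theta=\tfrac32z^2\,\Upsilon,\qquad\Upsilon=\frac1\mu-3+4z-2\mu z(1-z).$$
At a zero of $\Upsilon$ we have $\mu=(1+4\nu+2\nu^2)/(3+2\nu)$. Substitution gives
$$\mu\dot\Upsilon=-\frac{2(2+\nu)}{3+2\nu}<0 .$$
An increase of $m$ raises $\mu$ at fixed $z$, which lowers both $\Theta$ and $\Upsilon$. So once $\Upsilon\le0$, it is negative from then on, and $\Theta$ decreases strictly. ∎

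**Lemma 7.** For the optimizer $\chi_*$ there is $a\in[0,1]$ with $\operatorname{supp}dm=[0,a]\cap[0,1)$. Consequently $f=0$ on $[0,a]$ and $\chi_*$ is affine on $[a,1]$.

*Proof.* By (15), $f=0$ and $f'\ge0$ at every point of the support.

Suppose that $0$ is not in the support. Let $c$ be the first support point, or $c=1$ if there is none. Then $f''<0$ on $(0,c)$ and $f(0)=f(c)=0$. This gives $g(0)>g(c)=0$, contradicting (15).

Suppose next that the support has a gap $(b,c)$ with $c<1$. Then $g(b)=g(c)=0$, and $g$ is negative somewhere in between. So $f$ takes a positive value and later a negative one, with $f(b)=f(c)=0$. It follows that $f''$ changes from $-$ to $+$ inside the gap.

By Lemma 6, $f''>0$ on $(c,1)$. Since $f(c)=0$ and $f'(c)\ge0$, we get $f(1)>0$, again contradicting (15). ∎

*A sufficient condition.* Suppose that $\chi\in\mathcal C$ is affine on $[a,1]$, and that
$$f=0\ \text{on }[0,a],\qquad f(1)=0,\qquad\int_a^1f=0.\tag{16}$$
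If $a=1$, then (15) holds. If $a<1$, it holds provided $f'(a)\ge0$ and $f''(a+)>0$. Indeed, by Lemma 6, $f$ then rises, falls, and rises at most once more. So $f$ is positive and then negative, which gives $g\le0$.

*The condition $\mathcal I=0$.* Put $J=K-2u\chi$ and $\mathcal H=2u/K-\gamma/\chi-2\chi\psi$. Differentiation gives
$$(u\mathcal H)'=2\Bigl(\frac{2u}K-\frac\gamma\chi\Bigr)+(u\chi)'f',\qquad(J\psi)'=\frac{2u}K-\frac\gamma\chi+\chi f'.$$
Under (16), $f'$ is supported on $[a,1]$ and is orthogonal there to affine functions. Integrating gives $\mathcal H(1)=2\mathcal I$ and $\psi(1)-1/(\rho K(0))=\mathcal I$.

Write $z_1=z(1)$, so that $\chi(1)=z_1/(2(1-z_1))$. Then
$$\mathcal I=0\iff z_1-\gamma=2\chi(1)^2\psi(1),\qquad\text{and in that case}\quad\frac1{K(0)}=\frac{2\rho(z_1-\gamma)(1-z_1)^2}{z_1^2}.\tag{17}$$

*The curved part.* For $a>0$, the identity $f=0$ on $[0,a]$ is equivalent to $\Theta=\gamma$ together with $f'(0)=0$. Since $\dot z=z(1-\mu(1-z))$, these conditions read
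$$\mu=\frac{3z^2}{2(\gamma-z^3)},\qquad\dot z=z\,\frac{2\gamma-3z^2+z^3}{2(\gamma-z^3)},\qquad z^2\sim2\gamma\rho u^2\ \text{ as }u\to0 .$$
Let $\bar z$ be the root of $2\gamma-3z^2+z^3$ in $(0,1)$. The solution stays below $\bar z$ and is given by
$$\rho u^2=Q(z(u)).\tag{18}$$
Along it,
$$\frac{\dot m}m=\mu\Upsilon=\frac{p_\gamma(z)}{2(\gamma-z^3)^2}.$$
At $\bar z$ we have $\mu(1-z)=1$, which makes this ratio negative. For $\gamma\le1/2$ we also have $\bar z<3/4$, and $p_\gamma$ decreases strictly on $[0,3/4]$. So in this range $z_\gamma<\bar z$, and $\chi$ is concave on $[0,a]$ exactly when $z(a)\le z_\gamma$.

Conversely, (18) and $\dot\chi=-\mu\chi$ determine $\chi$ on $[0,a]$ up to scale, with $K=2u\chi/z$. Continue $\chi$ affinely, and continue $K$ by $K'=2u\chi'$. If $0<z_1<1$, the scale can be chosen so that $K(1)=1+2\chi(1)$, and then $K=K_\chi$.

### A.3 Proof of Theorem 4

*The case $a=1$.* Here $f'(1)=0$ gives $2\chi(1)^2\psi(1)=\gamma-z_1^2$. So (17) becomes $z_1+z_1^2=2\gamma$. At this root,
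$$2\gamma-3z_1^2+z_1^3=z_1(1-z_1)^2>0,\qquad p_\gamma(z_1)=\tfrac12z_1^2(1-z_1)(1-6z_1-6z_1^2+2z_1^3).$$
The case therefore occurs exactly when $\gamma\le\gamma_c$. Formulas (17) and (18) give (I).

*The case $a=0$.* Here $\chi=\ell+m(1-u)$ with $m>0$. Put
$$y=e^\theta=\frac{\chi(0)}{\chi(1)},\qquad w=\frac{K(0)}{K(1)}=1+\tfrac12z_1(y-1).$$
Then $m\,\mathcal I=\log w-\gamma\log y$. When $\mathcal I=0$, the conditions $g(0)=0$ and $f(1)=0$ read
$$\frac m{\rho K(0)^2}=\frac1{K(0)}-\frac\gamma{\chi(0)},\qquad\frac{2m}{\rho K(0)^2}=\frac2{K(0)}-\frac2{K(1)}-\frac\gamma{\chi(0)}+\frac\gamma\ell .$$
Solving them gives
$$z_1=\gamma(1+e^{-\theta}),\qquad e^{\gamma\theta}=w=1+\gamma\sinh\theta,\qquad\rho=\frac{\gamma(1+\cosh\theta)}{w(1-z_1)},\qquad\frac1{K(0)}=\frac{1-z_1}w .$$

The function $1+\gamma\sinh\theta-e^{\gamma\theta}$ is a sum of four exponentials, so it has at most three real zeros. It has a double zero at $0$, is negative just after $0$, and is eventually positive. Its positive root is thus unique and simple. The derivative there is positive, which means $\gamma<\tanh(\theta/2)$. Hence $z_1<1$, and the candidate exists for every $\gamma$.

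Since $f''(0+)>0$, the candidate is optimal exactly when $f'(0)\ge0$. Substitution turns this into $w\ge y(1-z_1)$, that is,
$$\gamma\ge t(y):=\frac{2y(y-1)}{(y+1)(3y-1)}.$$

The function $t\mapsto y^t-1-t\sinh\theta$ is convex and vanishes at $0$ and $\gamma$. So for $t>0$, we have $\gamma\ge t$ if and only if $y^t\le1+t\sinh\theta$. Taking $t=1/2$ shows that $\gamma\ge1/2$ if and only if $y\ge y_1:=3+2\sqrt2$. Taking $t=t(y)$ shows that $\gamma\ge t(y)$ if and only if
$$h(y):=\log\frac{y(y+1)}{3y-1}-t(y)\log y\ge0 .$$

We have $t'>0$ and $h(1)=h'(1)=0$. A direct calculation gives
$$\Bigl(\frac{h'}{t'}\Bigr)'=\frac{(y-1)^2(15y^4-32y^3-14y^2-1)}{2y^2(5y^2-2y+1)^2}.$$
The quartic changes sign once on $(1,\infty)$, from negative to positive. So $h$ first decreases and then increases. Also $h(y_1)=0$, because $t(y_1)=1/2$. Therefore $h(y)\ge0$ exactly when $y\ge y_1$. The case $a=0$ thus occurs exactly when $\gamma\ge1/2$, which proves (III).

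*The case $0<a<1$.* By Lemma 7 and the two previous cases, this is the shape when $\gamma_c<\gamma<1/2$. Put $y=\chi(a)/\chi(1)$, $w=K(a)/K(1)$ and $z=z(a)$. Since $\chi$ is affine on $[a,1]$, these obey the relations stated in (II), and $\mu(a+)=av/(1-a)$.

From $f'(a)=0$ we get $2\chi(a)^2\psi(a)=\gamma-z^2$. For $u\ge a$ it follows that
$$\chi(a)^2f(u)=(u-a)\Bigl[\gamma\frac{\chi(a)}{\chi(u)}-\gamma+z^2-\frac{z^2u(u+a)}{2a^2}\,\frac{K(a)}{K(u)}\Bigr].$$
The conditions $f(1)=0$ and $\int_a^1f=0$ are the first two equations of (2). Condition (17) reads
$$y^2(z_1-\gamma)=\gamma-z^2+\frac{z^2w(1-a^2)}{2a^2}.$$
Given the first equation, this is the third equation of (2).

Concavity gives $z\le z_\gamma$ and $\Theta(a+)\le\gamma$. Suppose that $\Theta(a+)=\gamma$. If $\Upsilon(a+)>0$, then $f<0$ just after $a$, so $g>0$ there. If $\Upsilon(a+)\le0$, then $f''>0$ on $(a,1)$, so $f(1)>0$. Both conclusions contradict (15). Hence $\Theta(a+)<\gamma$, which is the remaining inequality in (II).

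Conversely, any triple satisfying the conditions of (II) produces a function $\chi\in\mathcal C$ by the construction in A.2. This function satisfies (16), $f'(a)=0$, $f''(a+)>0$ and $\mathcal I=0$, so it equals $\chi_*$. Since $\chi_*$ determines the triple, the triple is unique. Formulas (17) and (18) give $\mathsf E$ and $\mathsf R$. ∎
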